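# A short proof of convergence for interval Bayesian MDPs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a finite Markov decision process (MDP) with unknown transition matrix, each transition probability may be estimated by an interval instead of a single number (cf. [3, 4, 9]). Iki, Horiguchi, Yasuda and Kurano [4] obtain such intervals by the method of De Robertis and Hartigan [2]. The prior ranges over all measures between $L$ and $kL$, where $L$ is Lebesgue measure on the simplex and $k\ge1$ is fixed. Their main theorem [4, Theorem 7.2] assumes that every state–action pair is visited infinitely often with probability 1. It concludes that, with probability 1, the estimated set of transition matrices and the discounted value set of every deterministic stationary policy converge to the true ones.

This note gives a short direct proof of that theorem under the same hypotheses (Theorem 7.2 below). The squared error of a whole posterior interval is bounded by one explicit quantity, and that quantity, suitably rescaled, is a nonnegative supermartingale. Its boundedness gives the theorem, together with a rate. The only formula quoted without proof is Dirichlet's integral. We need no law of large numbers, no martingale convergence theorem, and no reduction of the controlled process to independent samples.

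The proof in [4], the only earlier one known to us, takes the convergence of the endpoints from the general consistency theorem [2, Theorem 5.2]. It then applies a continuity theorem [4, Theorem 7.1]. That theorem rests on a lemma about monotone limits of sets and on a fixed point description of the value intervals, based on the work of Kurano et al. [6]. None of these results is used here. The continuity theorem is of separate interest, so we also give a short proof of it, with an explicit constant.

The individual devices are classical. The relation between a posterior interval and the posterior variance appears in asymptotic form in [2]. The use of a squared martingale with decreasing weights follows Chow [1] and Robbins and Siegmund [8]. Lemma 3.1 is the usual perturbation bound for discounted values (cf. [5, 7]). Our contribution is to arrange these so that one quantity serves for both the Bayesian estimate and the probabilistic argument.

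## 2 Notation and a basic lemma

We first fix the notation and recall one inequality.

Let $S=\{1,\dots,n\}$ be the state space and $A$ a finite action space. The case $n=1$ is trivial, so let $n\ge2$. Write $P(S)$ for the set of probability vectors on $S$. Write $P(S|S\times A)$ for the set of matrices $Q=(q_{ij}(a))$ whose rows, indexed by $(i,a)\in S\times A$, lie in $P(S)$. For nonnegative matrices $\underline Q\le\overline Q$ of this shape, ordered entrywise, put

$$
\langle\underline Q,\overline Q\rangle=\{Q\in P(S|S\times A)\mid \underline Q\le Q\le\overline Q\}.\tag{2.1}
$$

For a vector let $\|x\|=\max_i|x_i|$. For a matrix let $\|M\|$ be the largest sum of absolute values in a row, so that $\|Mx\|\le\|M\|\,\|x\|$. Convergence of nonempty bounded sets refers to the Hausdorff distance

$$
\rho(D,D')=\max\Big\{\sup_{x\in D}\inf_{y\in D'}\|x-y\|,\ \sup_{y\in D'}\inf_{x\in D}\|x-y\|\Big\}.\tag{2.2}
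$$

In particular, $\rho(D,\{y\})=\sup_{x\in D}\|x-y\|$. The Euclidean norm used in [4] gives the same convergence, since the spaces are finite dimensional.

Fix rewards $r(i,a)\ge0$ with maximum $\bar r$, and a discount factor $0<\beta<1$. Let $F$ be the set of maps $f:S\to A$. With $r(f)=(r(i,f(i)))_{i\in S}$ and $Q(f)=(q_{ij}(f(i)))$, the discounted value of $f\in F$ is $\phi(f|Q)=\sum_{t\ge0}(\beta Q(f))^t r(f)$. Thus

$$
\phi(f|Q)=r(f)+\beta Q(f)\phi(f|Q),\qquad \|\phi(f|Q)\|\le\frac{\bar r}{1-\beta}.\tag{2.3}
$$

**Lemma 2.1.** (Ville [10]) *If $(Z_T,\mathcal F_T)_{T\ge0}$ is a nonnegative supermartingale, then $\Pr(\sup_T Z_T>c)\le E[Z_0]/c$ for all $c>0$. In particular, $\sup_T Z_T<\infty$ with probability 1.*

*Proof.* Let $\tau$ be the first $t$ with $Z_t>c$. Since $\{\tau>t\}\in\mathcal F_t$,

$$
c\Pr(\tau\le T)\le E[Z_{T\wedge\tau}]=E[Z_0]+\sum_{t<T}E\big[I_{\{\tau>t\}}(Z_{t+1}-Z_t)\big]\le E[Z_0].
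$$

Let $T\to\infty$, and then $c\to\infty$. ∎

## 3 Interval estimated MDPs

In this section we bound the error in the values by the error in the transition matrix. The interval estimated MDP associated with a nonempty interval $\mathcal Q=\langle\underline Q,\overline Q\rangle$ assigns to $f\in F$ the value set

$$
\phi(f|\mathcal Q)=\{\phi(f|Q)\mid Q\in\mathcal Q\}.\tag{3.1}
$$

Put $K=\beta\bar r/(1-\beta)^2$.

**Lemma 3.1.** *For nonempty intervals $\mathcal Q,\mathcal Q'$ and $f\in F$,*

$$
\rho\big(\phi(f|\mathcal Q),\phi(f|\mathcal Q')\big)\le K\rho(\mathcal Q,\mathcal Q').
$$

*Proof.* For $Q\in\mathcal Q$ and $Q'\in\mathcal Q'$, let $v=\phi(f|Q)$ and $v'=\phi(f|Q')$. By (2.3),

$$
v-v'=\beta Q(f)(v-v')+\beta\big(Q(f)-Q'(f)\big)v'.
$$

Taking norms gives $(1-\beta)\|v-v'\|\le\beta\|Q-Q'\|\,\bar r/(1-\beta)$, that is, $\|v-v'\|\le K\|Q-Q'\|$. Now apply (2.2). ∎

## 4 The Dirichlet distribution

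We need only the first two moments of the Dirichlet distribution.

For a finite nonzero measure $\mu$ on $P(S)$, write $\mu[g]=\int g\,d\mu\big/\mu(P(S))$. Let $L(dp)=dp_1\cdots dp_{n-1}$ be Lebesgue measure on $P(S)$. For nonnegative integer counts $\sigma=(\sigma_1,\dots,\sigma_n)$ with sum $\hat\sigma$, put $L_\sigma(dp)=p_1^{\sigma_1}\cdots p_n^{\sigma_n}L(dp)$. Dirichlet's integral (cf. [11]) is

$$
L_\sigma(P(S))=\frac{\sigma_1!\cdots\sigma_n!}{(\hat\sigma+n-1)!}.\tag{4.1}
$$

Fix $j\in S$, and put $s=\sigma_j+1$ and $d=\hat\sigma+n$, so that $0<s<d$. Raising $\sigma_j$ by one and by two in (4.1) gives

$$
L_\sigma[p_j]=\frac sd,\qquad L_\sigma[p_j^2]=\frac{s(s+1)}{d(d+1)}.\tag{4.2}
$$

Hence, for every real $q$,

$$
L_\sigma[(p_j-q)^2]=\Big(\frac sd-q\Big)^2+\frac{s(d-s)}{d^2(d+1)}\le\frac{(s-qd)^2+d}{d^2}.\tag{4.3}
$$

## 5 Prior and posterior intervals

We now extend (4.3) to all the priors at once.

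Fix $k\ge1$ and take the prior interval $[L,kL]$, which would be empty for $k<1$. Multinomial data $\sigma$ turn it into $[L_\sigma,kL_\sigma]$, up to a constant factor that cancels on normalization. As in [2, 4], the posterior interval $[\underline\lambda_j(\sigma),\overline\lambda_j(\sigma)]$ for $p_j$ has as its endpoints the infimum and the supremum of

$$
\{\mu[p_j]\mid L_\sigma\le\mu\le kL_\sigma\}.\tag{5.1}
$$

We shall not need to compute these endpoints.

**Lemma 5.1.** *Let $s=\sigma_j+1$ and $d=\hat\sigma+n$. For every real $q$ and every $\lambda\in[\underline\lambda_j(\sigma),\overline\lambda_j(\sigma)]$,*

$$
(\lambda-q)^2\le k\,\frac{(s-qd)^2+d}{d^2}.\tag{5.2}
$$

*Proof.* Let $L_\sigma\le\mu\le kL_\sigma$. Then

$$
(\mu[p_j]-q)^2\le\mu[(p_j-q)^2]\le kL_\sigma[(p_j-q)^2].
$$

The first step is the Cauchy–Schwarz inequality. The second uses $\mu\le kL_\sigma$ in the numerator and $\mu\ge L_\sigma$ in the denominator. By (4.3), every point of (5.1) satisfies (5.2). The solutions $\lambda$ of (5.2) form a closed interval, which therefore contains $[\underline\lambda_j(\sigma),\overline\lambda_j(\sigma)]$. ∎

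## 6 A numerical example

For illustration, take the data of [4, Section 6]: $n=3$, $k=2$ and $\sigma=(3,1,2)$. The posterior interval for $p_1$ computed there is $[0.400,0.489]$, and the true probability is $q=1/2$. The largest error is thus $0.100$. Here $s=4$ and $d=9$, so (5.2) bounds the error by $\sqrt{18.5}/9\approx0.478$. The bound is coarse, but its change under one further observation is easy to compute, which is what the next section requires.

## 7 Interval Bayesian MDPs

We first treat the continuity of interval estimated MDPs. We then define interval Bayesian MDPs and prove their convergence. The second part does not use the first.

**Theorem 7.1.** *Let $\mathcal Q=\langle\underline Q,\overline Q\rangle$ and $\mathcal Q'=\langle\underline Q',\overline Q'\rangle$ be nonempty. Suppose that all entries of $\underline Q-\underline Q'$ and $\overline Q-\overline Q'$ have absolute value at most $\delta$. Then:*

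*(i) $\rho(\mathcal Q,\mathcal Q')\le2n\delta$;*

*(ii) $\rho(\phi(f|\mathcal Q),\phi(f|\mathcal Q'))\le2nK\delta$ for all $f\in F$.*

*Proof.* Let $p$ be a row of a matrix in $\mathcal Q$, and let $[l_j,u_j]$ $(j\in S)$ be the bounds that define $\mathcal Q'$ in this row. For real $\theta$, let $x_j(\theta)$ be the point of $[l_j,u_j]$ nearest to $p_j+\theta$. Then $|x_j(0)-p_j|\le\delta$.

The continuous function $\sum_jx_j(\theta)$ takes the values $\sum_jl_j\le1$ and $\sum_ju_j\ge1$, so it equals $1$ at some $\theta$. The differences $x_j(\theta)-x_j(0)$ are all nonnegative or all nonpositive. Hence

$$
\sum_j|x_j(\theta)-x_j(0)|=\Big|\sum_j\big(p_j-x_j(0)\big)\Big|\le n\delta,
$$

and so $\sum_j|x_j(\theta)-p_j|\le2n\delta$. Doing this in each row produces a matrix of $\mathcal Q'$ within $2n\delta$ of the given one. By symmetry (i) follows, and Lemma 3.1 gives (ii). ∎

This contains [4, Theorem 7.1], which concerns a sequence of nonempty intervals with convergent endpoints. Indeed, the interval defined by the limiting endpoints is nonempty by compactness of $P(S|S\times A)$.

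Now let $Q\in P(S|S\times A)$ be the true transition matrix; zero entries are allowed. Let $X_t$ and $\Delta_t$ be the state and action at time $t$, and let $H_T=(X_0,\Delta_0,\dots,X_T)$. The policy generating the actions may be randomized and history dependent. With $\mathcal F_T$ the $\sigma$-field generated by $(H_T,\Delta_T)$, we use only

$$
\Pr(X_{T+1}=j\mid\mathcal F_T)=q_{X_Tj}(\Delta_T).\tag{7.1}
$$

Define the counts

$$
N_T(j|i,a)=\sum_{t=0}^{T-1}I_{\{X_t=i,\ \Delta_t=a,\ X_{t+1}=j\}},\qquad N_T(i,a)=\sum_{j\in S}N_T(j|i,a).\tag{7.2}
$$

Let $\mathcal Q(H_T)$ be the interval (2.1) whose bounds in row $(i,a)$ are $\underline\lambda_j(\sigma)$ and $\overline\lambda_j(\sigma)$, with $\sigma=(N_T(j|i,a))_{j\in S}$. By (4.2) it contains the matrix with entries $(N_T(j|i,a)+1)/(N_T(i,a)+n)$, so it is nonempty. The corresponding interval estimated MDP is the *interval Bayesian MDP* of [4].

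For a fixed triple $(i,a,j)$, put

$$
q=q_{ij}(a),\quad s_T=N_T(j|i,a)+1,\quad d_T=N_T(i,a)+n,\quad W_T=(s_T-qd_T)^2+d_T.
$$

Thus $W_T$ is the numerator in (5.2).

**Lemma 7.1.** *$Z_T=W_T/d_T^{3/2}$ is a nonnegative supermartingale with respect to $(\mathcal F_T)$.*

*Proof.* Each $Z_T$ is nonnegative and $\mathcal F_T$-measurable, and takes finitely many values. Outside the event $\{X_T=i,\Delta_T=a\}\in\mathcal F_T$ we have $Z_{T+1}=Z_T$.

On this event $d_{T+1}=d_T+1$, and $s_T-qd_T$ changes by $I_{\{X_{T+1}=j\}}-q$. By (7.1), this change has conditional mean $0$ and conditional variance $q(1-q)\le1/4$. Using $W_T\ge d_T$ and then Bernoulli's inequality, we get

$$
E[W_{T+1}\mid\mathcal F_T]=W_T+q(1-q)+1\le W_T\Big(1+\frac{3}{2d_T}\Big)\le W_T\Big(\frac{d_T+1}{d_T}\Big)^{3/2}.
$$

Dividing by $(d_T+1)^{3/2}$ gives $E[Z_{T+1}\mid\mathcal F_T]\le Z_T$. ∎

We can now prove the main theorem.

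**Theorem 7.2.** ([4, Theorem 7.2]) *Let the process satisfy (7.1), and let $\mathcal Q(H_T)$ be formed from the prior interval $[L,kL]$ with fixed $k\ge1$. Suppose that $N_T(i,a)\to\infty$ with probability 1 for every $(i,a)\in S\times A$. Then, with probability 1, as $T\to\infty$:*

*(i) $\mathcal Q(H_T)\to\{Q\}$;*

*(ii) $\phi(f|\mathcal Q(H_T))\to\{\phi(f|Q)\}$ for all $f\in F$.*

*Proof.* Let $C$ be the maximum of $\sup_TZ_T$ over the finitely many triples $(i,a,j)$. By Lemmas 7.1 and 2.1, $C<\infty$ with probability 1. By Lemma 5.1, every $Q'=(q'_{ij}(a))\in\mathcal Q(H_T)$ satisfies

$$
\big(q'_{ij}(a)-q_{ij}(a)\big)^2\le\frac{kW_T}{d_T^2}=\frac{kZ_T}{\sqrt{d_T}}\le\frac{kC}{\sqrt{N_T(i,a)+n}}.\tag{7.3}
$$

The right side does not depend on $Q'$ and tends to $0$ with probability 1. This proves (i). Lemma 3.1, applied to $\mathcal Q(H_T)$ and $\langle Q,Q\rangle=\{Q\}$, gives (ii). ∎

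**Remark 7.1.** Inequality (7.3) holds for all $T$ simultaneously, without the hypothesis on visits. Hence, with probability 1, the estimates converge in every row that is visited infinitely often. Moreover, $Z_0=((1-nq)^2+n)/n^{3/2}\le\sqrt n$. Applying Lemma 2.1 to each of the $n^2|A|$ triples gives $\Pr(C>c)\le n^{5/2}|A|/c$, whatever the true matrix and the policy.

**Remark 7.2.** The exponent $3/2$ was chosen for convenience. For $0<\varepsilon\le1/4$, put $\widetilde W_T=(s_T-qd_T)^2+d_T/(4\varepsilon)\ge W_T$. At a visit to $(i,a)$, its conditional mean increase is at most $(1+\varepsilon)/(4\varepsilon)\le(1+\varepsilon)\widetilde W_T/d_T$. The proof of Lemma 7.1 then shows that $\widetilde W_T/d_T^{1+\varepsilon}$ is a supermartingale. Under the hypotheses of Theorem 7.2, the Hausdorff distances in (i) and (ii) are therefore $O\big(m_T^{-(1-\varepsilon)/2}\big)$ with probability 1, where $m_T=\min_{i,a}N_T(i,a)$.
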